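# Calibrated Least Squares Revisited: Optimal Rates for Multi-class Prediction with an Unknown Link

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-class generalized linear models with $d$ features and an unknown link of condition number $\kappa$, whose inverse is a linear combination of $m$ given functions. Agarwal, Kakade, Karampatziakis, Song and Valiant showed that on noiseless data, $O(\kappa^2/\varepsilon)$ least-squares fits bring the training error down to $\varepsilon$. We give a least-squares method that needs only $O(\sqrt\kappa\log(1/\varepsilon))$ fits. A reweighted version uses the same order of fits on noisy labels and attains expected excess risk $O(\kappa(d+m)/n)$ from $n$ examples. This bound holds for every covariate distribution and contains no norms or logarithmic factors. Two lower bounds show that both guarantees are optimal in the worst case, up to constant factors.

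## 1 Introduction

This paper asks how many examples, and how many least-squares fits, are needed to learn a $k$-class generalized linear model (GLM) $\mathbb E[y\mid x]=g(W^*x)$ when neither the weights $W^*$ nor the link $g$ is known. Estimating an unrestricted monotone link is a nonparametric problem in $k$ variables. Agarwal et al. (2014) therefore assumed that $g^{-1}$ lies in the span of a dictionary of $m$ functions. Their Calibrated Least Squares algorithm alternates between a regression on $x$ and a regression on the dictionary evaluated at the current predictions. Their Theorem 2 bounds its mean squared training error after $t$ iterations by $22\kappa^2/t$, provided that $y_i=g(W^*x_i)$ exactly.

This guarantee has two limitations. It is far slower than the linear convergence available when the link is known, and it does not cover observed class labels or unseen examples. We remove both limitations with no further assumption on the link.

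**Our Contributions:** We prove three kinds of results.

1. *Convergence.* In the noiseless setting of Agarwal et al., a parameter-free algorithm reaches training error $4^{-\lfloor t/\lceil4\sqrt\kappa\rceil\rfloor}$ after $t$ fits (Theorem 1).
2. *Generalization.* Our main result is that on noisy data, $O(\sqrt\kappa\log(1/\varepsilon))$ weighted fits and $O(\kappa(d+m)/\varepsilon)$ examples suffice for excess risk $\varepsilon$ (Theorem 2). No moment condition is placed on the covariates or the dictionary. Misspecification costs $O(\kappa)$ times the approximation error.
3. *Optimality.* When $\kappa\le k$ and $2k\le m\le d$, no estimator improves on this sample size for every dictionary, even if it knows the link (Theorem 3). In the worst case, any predictor with black-box access to the dictionary must evaluate it $\Omega(\sqrt\kappa\log(1/\varepsilon))$ times, even after polynomially many evaluations in training (Theorem 4). Our predictor evaluates it once per fit.

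The main new device is a reweighting of the covariates. After each regression, the weight of a point is multiplied by $(1-h)^3$, where $h$ is its leverage. The resulting drop in a potential function pays for the bias of least squares, so that only variance accumulates across the accelerated iterations.

**Related Work:** The closest result is the theorem of Agarwal et al. (2014), and we know of no later improvement of its rate. Lam et al. (2023) and Bao et al. (2026) fit multi-class links with other representations. For two classes, unknown monotone links were treated by Kalai and Sastry (2009), Kakade et al. (2011), Gollakota et al. (2023) and Hu et al. (2024). The factor $\kappa$ on our approximation error comes from the comparison of Bregman and squared losses that Gollakota et al. also use.

Multi-class omniprediction handles GLM losses without a dictionary or a model assumption, but its sample bounds have exponents that grow with $k$. They are of order $\varepsilon^{-(k+1)}$ in Hu et al. (2026) and $\varepsilon^{-\max\{k-1,\,k/2+1\}}$ in Rivkin et al. (2026). Farina and Perdomo (2026) efficiently control the correlation of the residual with kernel tests. Applied to the test $W^*x-g^{-1}(\hat y)$, their guarantee leads to a norm-dependent rate of order $n^{-1/2}$. Haimovich et al. (2026) and Ye and Li (2026) prove linear convergence of multicalibration boosting under additional regularity conditions.

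We borrow several tools. The three-sequence form of Nesterov's method is due to Auslender and Teboulle (2006). Replacing its gradient step by a projection is the idea of accelerated level methods (Lan, 2015; Deng et al., 2024). Those methods observe gradients, whereas we only know a subspace that contains the gradient. Restarts with geometrically growing sample sizes are standard (Ghadimi and Lan, 2013). Leverage corrections and their analysis by exchangeability go back to Forster and Warmuth (2002); see also Mourtada et al. (2022). There the correction shrinks the prediction of a single regression, while here it reweights all later regressions. Theorem 3 uses Assouad's method. Theorem 4 builds on the chain quadratic of Nesterov (2004), with random directions and an even–odd splitting as in Woodworth and Srebro (2016).

## 2 Setting and Algorithms

Covariates lie in $\mathbb R^d$. Labels lie in the probability simplex $\Delta\subset\mathbb R^k$, which includes the usual indicator vectors. Norms are Euclidean, $\mathrm{clip}$ is the projection onto $\Delta$, and $S^+$ is the pseudoinverse of $S$. A *dictionary* is a measurable map $G:\mathbb R^k\to\mathbb R^m$. We write $D=d+m$.

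**Definition 1 (Admissible link).** A link $g:\mathbb R^k\to\mathbb R^k$ is *$\kappa$-admissible* for $G$ if it satisfies two conditions. First, $g=\nabla\Phi$ for a convex $\Phi$, and there are $0<\mu\le L\le\kappa\mu$ such that for all $u,v$,
$$\|g(u)-g(v)\|\le L\|u-v\|,\qquad \langle g(u)-g(v),u-v\rangle\ge\mu\|u-v\|^2 .$$
Second, $g^{-1}=\tilde WG$ for some $\tilde W\in\mathbb R^{k\times m}$.

These are the hypotheses of Agarwal et al. They also require that $g(0)=\mathbf 1/k$ and that $G$ contain the identity. Our upper bounds need neither condition, and our lower bounds satisfy both.

### 2.1 Warmup: Noiseless Labels

Fix an admissible $g$ and a matrix $W^*$. The vector $g(W^*x)$ minimizes the following function, which the algorithms never evaluate.

**Definition 2 (Dual loss).** With $\Phi^*$ the convex conjugate of $\Phi$, let
$$f_x(v)=\mu\big(\Phi^*(v)+\Phi(W^*x)-\langle v,W^*x\rangle\big).$$

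By conjugate duality, $\nabla\Phi^*=g^{-1}$, and $f_x$ is $1/\kappa$-strongly convex with a $1$-Lipschitz gradient. Its minimum value is zero. Hence
$$\frac1{2\kappa}\|v-g(W^*x)\|^2\le f_x(v)\le\frac12\|v-g(W^*x)\|^2. \tag{1}$$
Its gradient is linear in observable features:
$$\nabla f_x(v)=\Theta^*\begin{pmatrix}x\\G(v)\end{pmatrix},\qquad \Theta^*=\mu\,[\,-W^*,\ \tilde W\,]. \tag{2}$$

Both algorithms maintain functions $u_t,z_t:\mathbb R^d\to\mathbb R^k$. With $\tau_t=2/(t+1)$, round $t$ forms the features
$$q_t=(1-\tau_t)u_{t-1}+\tau_tz_{t-1},\qquad \phi_t(x)=\begin{pmatrix}x\\G(q_t(x))\end{pmatrix}. \tag{3}$$
It then chooses a matrix $\Theta_t\in\mathbb R^{k\times D}$ and sets
$$z_t=z_{t-1}+\Theta_t\phi_t,\qquad u_t=(1-\tau_t)u_{t-1}+\tau_tz_t. \tag{4}$$
At a point $x$ with target $p\in\mathbb R^k$, define the potential
$$V_t=A_tf_x(u_t(x))+\tfrac12\|z_t(x)-p\|^2,\qquad A_t=\frac{t(t+1)}4.$$

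**Lemma 1.** *For every $x$, every $p$ and every choice of $\Theta_t$,*
$$V_t\le V_{t-1}+\frac t2f_x(p)+\Big\langle\Big(\frac t2\Theta^*+\Theta_t\Big)\phi_t(x),\ z_t(x)-p\Big\rangle .$$

*Proof.* Suppress $x$ and write $\tau=\tau_t$. We have
$$u_t-q_t=\tau(z_t-z_{t-1})=(1-\tau)(u_{t-1}-q_t)+\tau(p-q_t)+\tau(z_t-p).$$
Smoothness at $q_t$, followed by convexity, gives
$$f(u_t)\le(1-\tau)f(u_{t-1})+\tau f(p)+\tau\langle\nabla f(q_t),z_t-p\rangle+\frac{\tau^2}2\|z_t-z_{t-1}\|^2.$$
Multiply by $A_t$, using $A_t(1-\tau)=A_{t-1}$, $A_t\tau=t/2$ and $A_t\tau^2\le1$. The claim follows from (2) and the identity
$$\tfrac12\|z_t-z_{t-1}\|^2=\tfrac12\|z_{t-1}-p\|^2-\tfrac12\|z_t-p\|^2+\langle z_t-z_{t-1},z_t-p\rangle. \qquad\square$$

Least-squares residuals are orthogonal to every linear function of the features. A regression therefore cancels the last term of Lemma 1 on average, whatever $\Theta^*$ is. Write $\mathrm{err}(u)=\frac1n\sum_i\|u(x_i)-y_i\|^2$.

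> **Algorithm 1: Accelerated Calibrated Least Squares**
>
> **Input:** data $\{(x_i,y_i)\}$, dictionary $G$.
>
> Initialize $\hat p\equiv\mathbf 1/k$ and repeat the following stage. Set $u_0=z_0=\hat p$. For $t=1,2,\dots$:
>
> 1. Form $\phi_t$ by (3).
> 2. Choose $\Theta_t$ to minimize $\sum_i\|y_i-z_{t-1}(x_i)-\Theta\phi_t(x_i)\|^2$, and update by (4).
> 3. If $\mathrm{err}(u_t)\le\mathrm{err}(\hat p)/4$, set $\hat p=\mathrm{clip}(u_t)$ and end the stage.

**Theorem 1.** *Suppose that $y_i=g(W^*x_i)\in\Delta$ for all $i$, where $g$ is $\kappa$-admissible. After a total of $t\ge1$ regressions, Algorithm 1 satisfies*
$$\mathrm{err}(\hat p)\le4^{-\lfloor t/\lceil4\sqrt\kappa\rceil\rfloor}.$$

The theorems are proved in the appendix. This bound is at most $5\sqrt\kappa/t$, so it is below $22\kappa^2/t$ for every $t$. Each round solves one regression on $d+m$ features, in place of one on $d$ features and one on $m$. The dependence on $\kappa$ matches the accelerated rate that Agarwal et al. mention for a *known* link.

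### 2.2 Noisy Labels and Arbitrary Covariates

Now let the examples be i.i.d. from any distribution on $\mathbb R^d\times\Delta$, and put $p(x)=\mathbb E[y\mid x]$. The excess squared loss of a predictor, and the approximation error of the model, are
$$R(\hat p)=\mathbb E_x\|\hat p(x)-p(x)\|^2,\qquad \eta_\kappa=\inf_{g,W}\mathbb E_x\|g(Wx)-p(x)\|^2 .$$
The infimum is over $\kappa$-admissible links and all $W$. In a well-specified model, $\eta_\kappa=0$.

We give each regression a fresh batch of examples. This alone does not carry over the previous analysis. The intermediate regressions are misspecified, so their solutions are biased, and their predictions at a new point can be arbitrarily large. Algorithm 2 handles both problems by reducing the weight of points with high leverage.

> **Algorithm 2: Reweighted Accelerated Calibrated Least Squares**
>
> **Input:** dictionary $G$, bound $\kappa$, number of stages $J$.
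>
> Set $T=\lceil6\sqrt\kappa\rceil$ and $\hat p_0\equiv\mathbf 1/k$. In stage $j=1,\dots,J$, set $u_0=z_0=\hat p_{j-1}$ and $w_0\equiv1$. For $t=1,\dots,T$:
>
> 1. Form $\phi_t$ by (3) and draw $b=2^jTD$ fresh examples.
> 2. Solve the weighted regression below, and update by (4):
> $$S_t=\sum_{i=1}^bw_{t-1}(x_i)\phi_t(x_i)\phi_t(x_i)^\top,\qquad \Theta_t=\sum_{i=1}^bw_{t-1}(x_i)\big(y_i-z_{t-1}(x_i)\big)\phi_t(x_i)^\top S_t^+.$$
> 3. With $\psi=\sqrt{w_{t-1}(x)}\,\phi_t(x)$, define the leverage and the new weight at any point $x$ by
> $$h_t(x)=\psi^\top(S_t+\psi\psi^\top)^+\psi,\qquad w_t(x)=w_{t-1}(x)\big(1-h_t(x)\big)^3.$$
>
> End the stage with $\hat p_j=\mathrm{clip}(u_T)$. **Output** $\hat p_J$.

**Theorem 2 (Main result).** *For every distribution, every dictionary and every $\kappa\ge1$, Algorithm 2 solves $JT$ regressions, uses $(2^{J+1}-2)T^2D$ examples, and satisfies*
$$\mathbb E\,R(\hat p_J)\le14\cdot2^{-J}+6\kappa\,\eta_\kappa .$$
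*In particular, with the largest $J\ge0$ that $n$ examples allow,*
$$\mathbb E\,R(\hat p_J)\le\frac{56\,\lceil6\sqrt\kappa\rceil^2\,(d+m)}n+6\kappa\,\eta_\kappa .$$

The functions in the algorithm are evaluated by replaying the stored updates. Passing a point through one round costs one evaluation of $G$ and $O(D(D+k))$ arithmetic operations. Training therefore takes $O(nJT)$ evaluations and $O(nJTD(D+k))$ operations. Prediction does not use the weights.

Validation removes the need to know $\kappa$.

**Corollary 1.** *From $2n$ examples and $O(\log(2n))$ runs of Algorithm 2, one can compute a predictor $\hat p$ such that, for an absolute constant $C$,*
$$\mathbb E\,R(\hat p)\le C\inf_{\kappa\ge1}\ \kappa\Big(\frac{d+m}n+\eta_\kappa\Big).$$

### 2.3 Lower Bounds

The factor $\kappa$ in the sample size is statistically necessary.

**Theorem 3.** *Let $\kappa\ge1$, $k,d\ge2$ and $m\ge2k$. There are a dictionary of size $m$, a $\kappa$-admissible link $g$ and a covariate distribution with the following property. For every $n$ and every estimator $\hat p$ based on $n$ examples, some model $\mathbb E[y\mid x]=g(W^*x)$ with indicator labels has*
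$$\mathbb E\,R(\hat p)\ge\frac1{4608}\min\Big\{1,\ \frac{\min\{\kappa,k,d\}\,d}n\Big\}.$$

For $\kappa\le k$ and $2k\le m\le d$, Theorems 2 and 3 thus determine the minimax risk of the well-specified problem, in the worst case over dictionaries. It is
$$\Theta\big(\min\{1,\ \kappa(d+m)/n\}\big).$$

The number of rounds cannot be reduced either. Suppose that a learner accesses $G$ only by evaluating it, as our algorithms and Calibrated Least Squares do. Its other computations are unrestricted and may be randomized.

**Theorem 4.** *There is an absolute constant $C$ such that, for every $\kappa\ge2$, integer $M\ge3$ and $0<\varepsilon\le(\kappa\log M)^{-C}$, the following holds for some $k\le\varepsilon^{-1/2}$, with $d=k$ and $m=2k$. Suppose a learner receives $M$ i.i.d. noiseless examples $(x,g(W^*x))$, evaluates $G$ at most $M$ times in training, and evaluates $G$ at most $\sqrt\kappa\log(1/\varepsilon)/C$ times per prediction. Then $\mathbb E\,R(\hat p)>\varepsilon$ for some dictionary, some covariate distribution and some $\kappa$-admissible model.*

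The budget $M$ can be as large as $\exp(\varepsilon^{-1/C}/\kappa)$. Once $\varepsilon$ is below a fixed inverse power of $\kappa$, this exceeds what Algorithm 2 uses. Its $O(\sqrt\kappa\log(1/\varepsilon))$ evaluations per prediction are then optimal.

## 3 Discussion

In the dictionary model, repeated least squares attains the accelerated convergence rate of a known link. In the range given after Theorem 3, it also attains the minimax risk of a known link. Both results come from reading a regression as a step on the unobserved dual loss.

Several questions remain. When $\kappa>k$ or $m\gg d$, Theorems 2 and 3 need not match. Theorem 4 uses many classes, so fewer rounds may suffice for fixed $k$. Our guarantees concern modified algorithms and do not settle the exact rate of the original alternating scheme. Finally, as in Agarwal et al., the predictor is improper: it does not return an estimate of $g$.

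## References

- A. Agarwal, S. Kakade, N. Karampatziakis, L. Song, G. Valiant (2014). Least squares revisited: Scalable approaches for multi-class prediction. *ICML*; arXiv:1310.1949.
- A. Auslender, M. Teboulle (2006). Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*
- H. Bao, A. Eshraghi, Y. Wang (2026). Brenier isotonic regression. arXiv:2603.10452.
- Q. Deng, G. Lan, Z. Lin (2024). Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319.
- G. Farina, J. C. Perdomo (2026). Defensive generation. arXiv:2602.21390.
- J. Forster, M. Warmuth (2002). Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.*
- S. Ghadimi, G. Lan (2013). Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM J. Optim.*
- A. Gollakota, P. Gopalan, A. Klivans, K. Stavropoulos (2023). Agnostically learning single-index models using omnipredictors. arXiv:2306.10615.
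- D. Haimovich, F. Linder, L. Perini, N. Tax, M. Vojnovic (2026). On the convergence of multicalibration gradient boosting. arXiv:2602.06773.
- L. Hu, K. Tian, C. Yang (2024). Omnipredicting single-index models with multi-index models. arXiv:2411.13083.
- L. Hu, K. Tian, C. Yang (2026). Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577.
- S. Kakade, A. Kalai, V. Kanade, O. Shamir (2011). Efficient learning of generalized linear and single index models with isotonic regression. arXiv:1104.2018.
- A. Kalai, R. Sastry (2009). The Isotron algorithm: High-dimensional isotonic regression. *COLT*.
- K. Lam, C. Walder, S. Penev, R. Nock (2023). LegendreTron: Uprising proper multiclass loss learning. arXiv:2301.11695.
- G. Lan (2015). Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*
- J. Mourtada, T. Vaškevičius, N. Zhivotovskiy (2022). Distribution-free robust linear regression. arXiv:2102.12919.
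- Y. Nesterov (2004). *Introductory Lectures on Convex Optimization.* Kluwer.
- J. Rivkin, P. Okoroafor, M. P. Kim (2026). The sample complexity of multi-class omniprediction. arXiv:2612.32399.
- B. Woodworth, N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NIPS*.
- H. Ye, H. Li (2026). Multicalibration boosting: Theory, convergence, and transferability. arXiv:2605.24364.

## A Appendix

### A.1 Proofs of the Upper Bounds

**Proof of Theorem 1.** Apply Lemma 1 at each $x_i$ with target $y_i$. We have $f_{x_i}(y_i)=0$, and the normal equations give $\sum_i(z_t(x_i)-y_i)\phi_t(x_i)^\top=0$. The sample average of $V_t$ is therefore nonincreasing within a stage. By (1) and $A_0=0$,
$$\frac{A_t}{2\kappa}\,\mathrm{err}(u_t)\le\frac12\,\mathrm{err}(\hat p).$$
Since $A_t\ge4\kappa$ when $t\ge4\sqrt\kappa$, each stage ends within $\lceil4\sqrt\kappa\rceil$ rounds. Clipping does not increase the distance to a point of $\Delta$, so each stage divides the error by at least four. The initial error is at most one, because $\|y-\mathbf 1/k\|^2=\|y\|^2-1/k$ on $\Delta$. $\square$

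For Theorem 2, fix a $\kappa$-admissible $g$ and a matrix $W^*$ with $\eta=\mathbb E\|g(W^*x)-p(x)\|^2<\infty$. If there is no such pair, there is nothing to prove. Let $V_t(x)$ be the potential with target $p(x)$. The next lemma replaces the exact cancellation used above.

**Lemma 2.** *Consider round $t$ of a stage with batch size $b$, and condition on all earlier batches. Let $x_0$ be an independent covariate. Then, in expectation over $x_0$ and the current batch,*
$$\mathbb E[w_t(x_0)V_t(x_0)]\le\mathbb E[w_{t-1}(x_0)V_{t-1}(x_0)]+\frac{t\eta}4+\frac D{b+1}, \tag{5}$$
$$\mathbb E[w_{t-1}(x_0)-w_t(x_0)]\le\frac{3D}{b+1}. \tag{6}$$

*Proof.* The functions $w_{t-1},u_{t-1},z_{t-1},\phi_t$ are fixed by the conditioning, and $x_0,\dots,x_b$ are i.i.d. For $0\le i\le b$, write
$$\omega_i=w_{t-1}(x_i),\qquad \zeta_i=z_{t-1}(x_i),\qquad \varphi_i=\phi_t(x_i),\qquad p_i=p(x_i).$$
Also write $S=S_t$ and $h=h_t(x_0)$.

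*Step 1: leverage.* Consider the $(b+1)\times D$ matrix with rows $\sqrt{\omega_i}\,\varphi_i^\top$. The number $h$ is the diagonal entry indexed by $0$ of the orthogonal projector onto its column space. The diagonal entries lie in $[0,1]$, are exchangeable, and sum to at most $D$. Thus all weights stay in $[0,1]$, and
$$\mathbb E\,h\le D/(b+1). \tag{7}$$
Since $1-(1-h)^3\le3h$, this proves (6).

*Step 2: a symmetric regression.* For the analysis only, let $\Theta^\sharp$ be the minimum-norm minimizer of $\sum_{i=0}^b\omega_i\|p_i-\zeta_i-\Theta\varphi_i\|^2$. This fit includes $x_0$ and uses noiseless targets. With $\zeta_i^\sharp=\zeta_i+\Theta^\sharp\varphi_i$, its normal equations are
$$\sum_{i=0}^b\omega_i(\zeta_i^\sharp-p_i)\varphi_i^\top=0. \tag{8}$$
Define
$$F_i(v)=A_tf_{x_i}\big((1-\tau_t)u_{t-1}(x_i)+\tau_tv\big)+\tfrac12\|v-p_i\|^2,$$
so that $V_t(x_0)=F_0(z_t(x_0))$.

Apply Lemma 1 at each $x_i$ with $\Theta^\sharp$ in place of $\Theta_t$, multiply by $\omega_i$, and sum. The inner products cancel by (8), leaving
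$$\sum_{i=0}^b\omega_iF_i(\zeta_i^\sharp)\le\sum_{i=0}^b\omega_i\Big(V_{t-1}(x_i)+\frac t2f_{x_i}(p_i)\Big).$$
The summands on each side are nonnegative and exchangeable. Taking expectations and using (1) gives
$$\mathbb E[\omega_0F_0(\zeta_0^\sharp)]\le\mathbb E[\omega_0V_{t-1}(x_0)]+\frac{t\eta}4. \tag{9}$$

By (7) and (9), it remains to show that
$$\mathbb E[w_t(x_0)V_t(x_0)\mid x_0,\dots,x_b]\le\omega_0F_0(\zeta_0^\sharp)+h. \tag{10}$$
The left side vanishes if $\omega_0=0$ or $h=1$. Assume therefore that $\omega_0>0$ and $h<1$.

*Step 3: bias.* Put $\psi=\sqrt{\omega_0}\,\varphi_0$ and $v=(S+\psi\psi^\top)^+\psi$. Then $(S+\psi\psi^\top)v=\psi$, that is, $Sv=(1-h)\psi$. So $\varphi_0$ lies in the range of $S$. With $s=\psi^\top S^+\psi$ we get $h=\psi^\top S^+Sv=(1-h)s$, and therefore
$$h=\frac s{1+s},\qquad w_t(x_0)=\frac{\omega_0}{(1+s)^3}.$$
Given the covariates, the mean of $z_t(x_0)$ is
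$$\bar\zeta=\zeta_0+\sum_{i=1}^b\omega_i(p_i-\zeta_i)\,\varphi_i^\top S^+\varphi_0.$$
Multiply (8) on the right by $S^+\varphi_0$. Since $SS^+\varphi_0=\varphi_0$, the terms with $i\ge1$ sum to $\zeta_0^\sharp-\bar\zeta$. The term with $i=0$ is $s(\zeta_0^\sharp-p_0)$. Hence
$$\|\bar\zeta-\zeta_0^\sharp\|=s\|\zeta_0^\sharp-p_0\|\le s\sqrt{2F_0(\zeta_0^\sharp)}.$$

The function $F_0$ is nonnegative, and its gradient is $2$-Lipschitz because $A_t\tau_t^2\le1$. This implies $\|\nabla F_0\|^2\le4F_0$, and so $F_0(v')\le(\sqrt{F_0(v)}+\|v'-v\|)^2$ for all $v,v'$. Consequently
$$F_0(\bar\zeta)\le(1+\sqrt2\,s)^2F_0(\zeta_0^\sharp)\le(1+s)^3F_0(\zeta_0^\sharp). \tag{11}$$
The reweighting cancels exactly the factor $(1+s)^3$.

*Step 4: variance.* We have $z_t(x_0)=\bar\zeta+\xi$, where
$$\xi=\sum_{i=1}^b\omega_i(y_i-p_i)\,\varphi_i^\top S^+\varphi_0 .$$
Given the covariates, the vectors $y_i-p_i$ are independent and centered, with second moment at most one. Taking expectations over the labels and using $\omega_i^2\le\omega_i$,
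$$\omega_0\,\mathbb E\|\xi\|^2\le\omega_0\sum_{i=1}^b\omega_i(\varphi_i^\top S^+\varphi_0)^2=s.$$
Smoothness gives $\mathbb EF_0(\bar\zeta+\xi)\le F_0(\bar\zeta)+\mathbb E\|\xi\|^2$. The weight $w_t(x_0)$ does not depend on the current labels. By (11), the left side of (10) is therefore at most
$$\omega_0F_0(\zeta_0^\sharp)+\frac s{(1+s)^3}\le\omega_0F_0(\zeta_0^\sharp)+h. \qquad\square$$

**Proof of Theorem 2.** Let $R_j=\mathbb E\,R(\hat p_j)$. In stage $j$ we have $TD/(b+1)\le2^{-j}$. Summing Lemma 2 over the stage gives
$$\mathbb E[w_TV_T]\le\tfrac12R_{j-1}+\tfrac12A_T\eta+2^{-j},\qquad \mathbb E[1-w_T]\le3\cdot2^{-j},$$
where all functions are evaluated at an independent $x$. By (1) and $A_T\ge9\kappa$,
$$\mathbb E\big[w_T\|u_T-g(W^*x)\|^2\big]\le\tfrac19\big(R_{j-1}+2\cdot2^{-j}\big)+\kappa\eta.$$

The squared distance from $\hat p_j(x)$ to $p(x)$ is at most $\|u_T(x)-p(x)\|^2$. It is also at most $2$, the squared diameter of $\Delta$. Averaging these bounds with weights $w_T$ and $1-w_T$ yields
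$$\|\hat p_j-p\|^2\le2w_T\|u_T-g(W^*x)\|^2+2\|g(W^*x)-p\|^2+2(1-w_T).$$
Taking expectations,
$$R_j\le\tfrac14R_{j-1}+7\cdot2^{-j}+4\kappa\eta.$$
Since $R_0\le1$, induction gives $R_j\le14\cdot2^{-j}+6\kappa\eta$. The algorithm does not depend on $(g,W^*)$, so we may replace $\eta$ by $\eta_\kappa$.

Stage $j$ uses $2^jT^2D$ examples, which gives the stated total. If $J$ is the largest number of stages that $n$ examples allow, then $n<2^{J+2}T^2D$. Hence $14\cdot2^{-J}\le56T^2D/n$. $\square$

**Proof of Corollary 1.** For $1\le a\le1+\lceil\log_2n\rceil$, run Algorithm 2 on the first $n$ examples with bound $2^a$, and call the output $\hat p^{(a)}$. On the other $n$ examples, choose $\hat a$ to minimize $\sum_i\|y_i-\hat p^{(a)}(x_i)\|^2+16a$.

Condition on the first half. Let $r_a=R(\hat p^{(a)})$ and $Z_a=\|y-\hat p^{(a)}(x)\|^2-\|y-p(x)\|^2$. Then $|Z_a|\le2$, $\mathbb EZ_a=r_a$ and $\mathbb EZ_a^2\le8r_a$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives $\mathbb Ee^{-Z_a/16}\le e^{-r_a/32}$. If $\Sigma_a$ is the sum of $Z_a$ over the second half, it follows that
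$$\mathbb E\sum_a\exp\Big(\frac{nr_a}{32}-\frac{\Sigma_a}{16}-a\Big)\le\sum_{a\ge1}e^{-a}<1.$$
By Jensen's inequality and the choice of $\hat a$, for every $a$,
$$\tfrac n2\,\mathbb E\,r_{\hat a}\le\mathbb E[\Sigma_{\hat a}+16\hat a]\le nr_a+16a.$$
For $\kappa\le n$, take $a=\max\{1,\lceil\log_2\kappa\rceil\}$. Then $\kappa\le2^a\le2\kappa$, $a\le\kappa$ and $\eta_{2^a}\le\eta_\kappa$, so Theorem 2 gives the claim. For $\kappa>n$, the claim follows from $R\le2$. $\square$

### A.2 Proofs of the Lower Bounds

**Proof of Theorem 3.** Put
$$r=\lfloor\min\{\kappa,k/2,d/2\}\rfloor,\qquad d'=d-r,\qquad \nu=\frac1{4r-2},\qquad \delta^2=\frac19\min\Big\{1,\frac{rd'}n\Big\}.$$
Let $x=(e_j,e_l)\in\mathbb R^r\times\mathbb R^{d'}$, with $(j,l)$ uniform. Name $2r$ of the classes $(i,\pm)$ for $1\le i\le r$, and give the others probability zero. For $\theta\in\{\pm1\}^{r\times d'}$, set
$$p_{(i,\pm)}(e_j,e_l)=\begin{cases}r\nu(1\pm\delta\theta_{il})&\text{if } i=j,\\ \nu(1\pm\delta\theta_{il})&\text{if } i\ne j.\end{cases}$$
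These probabilities sum to $2\nu(2r-1)=1$.

Let $\chi(s)=s+(r-1)\min\{s,4\nu/3\}$, and let $g^{-1}$ apply $s\mapsto\chi(s)-\chi(1/k)$ to each coordinate. The slopes of $\chi$ lie in $[1,r]$. So $g$ is $\kappa$-admissible for $G(v)=(v,g^{-1}(v))$, padded with zeros to size $m$. Since $\delta\le1/3$,
$$\chi\big(p_{(i,\pm)}(e_j,e_l)\big)=r\nu(1\pm\delta\theta_{il})+\tfrac43\nu(r-1)\,\mathbb 1\{i=j\}.$$
Every coordinate of $g^{-1}(p(x))$ is thus a function of $l$ plus a function of $j$. Hence $g^{-1}(p(x))=W_\theta x$ for some matrix $W_\theta$, and the model is well specified.

Flipping $\theta_{il}$ changes the law of an example only on the event that the second block of $x$ is $e_l$ and the class is $(i,+)$ or $(i,-)$. This event has probability $1/(rd')$. Given the event, the sign of the class is $+$ with probability $(1+\delta\theta_{il})/2$. The Kullback–Leibler divergence between the two laws of the sample is therefore
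$$\frac n{rd'}\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{3n\delta^2}{rd'}\le\frac13.$$
By Pinsker's inequality, their total variation distance is below $1/2$. Under a uniform prior on $\theta$, every guess of $\theta_{il}$ is thus wrong with probability at least $1/4$.

Guess $\theta_{il}$ by the sign of $\hat p_{(i,+)}(e_i,e_l)-r\nu$. A wrong guess forces squared error at least $(r\nu\delta)^2\ge\delta^2/16$ at $(e_i,e_l)$. Averaging over $(i,l)$ shows that the Bayes risk is at least $\delta^2/64$. To finish, use $r\ge\min\{\kappa,k,d\}/4$ and $d'\ge d/2$. $\square$

**Proof of Theorem 4.** We hide a separate chain of random directions behind each covariate. Training reveals nothing about the chain of a new covariate, and each evaluation during prediction reveals at most one more direction.

*Step 1: construction.* Let $t=\lfloor\sqrt\kappa\log(1/\varepsilon)/C\rfloor$, and put
$$\ell=t+1,\qquad\lambda=\frac{\kappa-1}4,\qquad\gamma=\frac{e^{-\ell/\sqrt\lambda}}{\ell+1},\qquad\rho=\Big(\frac\gamma{10\kappa}\Big)^2.$$
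Let $k$ be the least even integer that is at least $8\rho^{-2}\log(9M(\ell+1))$.

For $1\le i\le4M$ and $0\le j\le\ell$, draw independent vectors $v_{i,j}=(\epsilon,-\epsilon)/\sqrt k$, with $\epsilon$ uniform in $\{\pm1\}^{k/2}$. They are unit vectors orthogonal to $\mathbf 1$. For any vector $r$ independent of $v_{i,j}$, Hoeffding's inequality gives
$$\Pr\big(|\langle v_{i,j},r\rangle|>\rho\|r\|\big)\le2e^{-k\rho^2/4}\le\frac2{81M^2(\ell+1)^2}. \tag{12}$$

Call $a_{i,j}=v_{i,j}-v_{i,j+1}$, for $0\le j<\ell$, the edges of chain $i$. For $\sigma\in\{0,1\}$, let $K_\sigma$ be the convex hull of the centered ball of radius $2\rho$ and all edges with $j\equiv\sigma\pmod2$. With $\Pi_K$ the projection onto $K$, define
$$H(q)=q+2\lambda\big(\Pi_{K_0}(q)+\Pi_{K_1}(q)\big).$$
The map $\Pi_K$ is $1$-Lipschitz and is the gradient of the convex function $\frac12\|q\|^2-\frac12\mathrm{dist}(q,K)^2$. So $H$ is the gradient of a $1$-strongly convex, $\kappa$-smooth function, and $H(0)=0$. Set
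$$g(u)=\frac{\mathbf 1+H^{-1}(u)}k,\qquad G(v)=\big(v,\ H(kv-\mathbf 1)\big),\qquad W^*=I_k,$$
and let $x=v_{i,0}$ with $i$ uniform. The link is $\kappa$-admissible for $G$.

The labels lie in $\Delta$. Indeed, $H$ commutes with the reflection across $\mathbf 1^\perp$, so $H^{-1}(x)\perp\mathbf 1$, and strong monotonicity gives $\|H^{-1}(x)\|\le1$. An evaluation of $G$ is equivalent to one of $H$.

With probability at least $3/4$, the chain of the test point is not that of any training example. Condition on such a choice of indices and on the learner's randomness. Write $v_j$ and $a_j$ for the vectors and edges of the test chain.

*Step 2: the correct prediction correlates with $v_\ell$.* Suppose that
$$|\langle v_{i,j},v_{i',j'}\rangle|\le\rho\quad\text{whenever }(i,j)\ne(i',j'). \tag{13}$$
Define $\alpha>0$ by $2\lambda(\cosh\alpha-1)=1$, so that $\alpha\le\lambda^{-1/2}$. Let $c_0,\dots,c_\ell$ be proportional to $\cosh((\ell+\frac12-j)\alpha)$ and sum to one. The sequence is decreasing, and $c_\ell\ge e^{-\ell\alpha}c_0\ge\gamma$. Put
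$$\bar q=\sum_{j=0}^\ell c_jv_j,\qquad \beta_\sigma=\frac12\sum_{j<\ell,\ j\equiv\sigma}(c_j-c_{j+1})a_j\in K_\sigma.$$

For $1\le j\le\ell$, the coefficient of $v_j$ in $\bar q+2\lambda(\beta_0+\beta_1)$ is $c_j+\lambda(2c_j-c_{j-1}-c_{j+1})$, with the convention $c_{\ell+1}=c_\ell$. It vanishes by the choice of $\alpha$. The coefficients of $v_0,\dots,v_\ell$ sum to one, so
$$\bar q+2\lambda(\beta_0+\beta_1)=v_0.$$

The vector $\bar q-\beta_\sigma$ is a convex combination of $v_0,\dots,v_\ell$, with equal coefficients at the two ends of each edge of parity $\sigma$. By (13), $|\langle\bar q-\beta_\sigma,a\rangle|\le2\rho$ for every edge $a$ of that parity, in any chain. The same bound holds on the ball of radius $2\rho$, and hence on all of $K_\sigma$. For $\beta'=\Pi_{K_\sigma}(\bar q)$, the projection inequality $\langle\bar q-\beta',\beta_\sigma-\beta'\rangle\le0$ now gives
$$\|\beta'-\beta_\sigma\|^2\le\langle\bar q-\beta_\sigma,\beta'-\beta_\sigma\rangle\le4\rho.$$
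Thus $\|H(\bar q)-v_0\|\le8\lambda\sqrt\rho\le2\kappa\sqrt\rho$. Since $H^{-1}$ is $1$-Lipschitz, $q^*=H^{-1}(v_0)$ satisfies
$$\langle q^*,v_\ell\rangle\ge\gamma-\rho-2\kappa\sqrt\rho. \tag{14}$$

*Step 3: the learner does not see $v_\ell$.* Define $K_\sigma^s$ and $H^s$ as above, but omit the edges $a_j$ with $j\ge s$ of the test chain. Consider a simulated run in which:

- the training labels are computed from $(H^0)^{-1}$;
- training queries are answered by $H^0$;
- the $s$-th query during prediction is answered by $H^s$.

In this run, training depends only on the other chains. By induction, the $s$-th prediction query depends only on them and on $v_0,\dots,v_{s-1}$. The output $\hat p$ depends only on them and on $v_0,\dots,v_t$, so it is independent of $v_\ell$.

Let $q$ be a query answered by $H^s$, or one of the $M$ points $(H^0)^{-1}(x_i)$, for which we take $s=0$. Let $a_j$ be an omitted edge, let $\sigma$ be its parity, and put $r=q-\Pi_{K_\sigma^s}(q)$. The retained test edges of parity $\sigma$ have index at most $j-2$. So $r$ is independent of $(v_j,v_{j+1})$. Suppose that in all these cases
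$$|\langle r,v_j\rangle|\le\rho\|r\|\quad\text{and}\quad|\langle r,v_{j+1}\rangle|\le\rho\|r\|. \tag{15}$$
The projection $\Pi_{K_\sigma^s}(q)$ maximizes $\langle r,\cdot\rangle$ over $K_\sigma^s$, which contains the ball of radius $2\rho$. Hence
$$\langle r,a_j\rangle\le2\rho\|r\|\le\langle r,\Pi_{K_\sigma^s}(q)\rangle.$$
The same point therefore maximizes $\langle r,\cdot\rangle$ over $K_\sigma$, so it equals $\Pi_{K_\sigma}(q)$. Thus $H^s(q)=H(q)$ at every point considered. All simulated labels and answers are correct, and the simulated run coincides with the real one.

*Step 4: conclusion.* Let $\hat q=k\hat p-\mathbf 1$ in the simulated run, and suppose also that
$$|\langle\hat q,v_\ell\rangle|\le\rho\|\hat q\|. \tag{16}$$
The number of inequalities in (13), (15) and (16) is at most
$$8M^2(\ell+1)^2+2\ell(2M+t)+1\le9M^2(\ell+1)^2.$$
By (12), they all hold with probability at least $3/4$.

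On that event, if $\|\hat q\|>2$ then $\|\hat q-q^*\|>1$. Otherwise, (14) and (16) give
$$\|\hat q-q^*\|\ge\gamma-3\rho-2\kappa\sqrt\rho\ge\gamma/2.$$
The prediction error is $\|\hat q-q^*\|/k$. Averaged over the construction, the expected risk is therefore at least $\frac9{16}\cdot\frac{\gamma^2}{4k^2}\ge\frac{\gamma^2}{8k^2}$, and some fixed instance has at least this risk.

Finally, $\lambda\ge\kappa/8$ and $t+2\le2\sqrt\kappa\,e^{t/\sqrt\kappa}$, so $1/\gamma=O(\sqrt\kappa\,e^{4t/\sqrt\kappa})$. By the definitions of $\rho$ and $k$, there is an absolute constant $C_1$, independent of $C$, such that
$$\frac{8k^2}{\gamma^2}\le(\kappa\log M)^{C_1}e^{C_1t/\sqrt\kappa}\le\varepsilon^{-2C_1/C}.$$
With $C=3C_1$, the risk exceeds $\varepsilon$ and $k\le\varepsilon^{-1/2}$. $\square$
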